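\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cb}{{\cal B}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Top}{\mathrm{Top}}

\title{Paging versus $k$-server: bounded regret on every interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Mansour measure the regret of paging and $k$-server
algorithms against the best fixed configuration, which serves each miss
by a round trip. For both problems, the known regret bounds grow as the
square root of the number of requests. We ask whether the regret has to
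grow at all.

For paging it does not. We give an efficient algorithm whose regret on
every time interval is $O(k)$, where $k$ is the size of the cache. The
bound does not depend on the length of the interval, on the horizon, or on
the number $n$ of pages. More precisely, we determine the optimal regret up
to a constant factor for all $2\le k<n$. The same order of regret can be
achieved together with a competitive ratio of $(1+\epsilon)H_k$, for any
fixed $\epsilon>0$.

We also show that paging is the only such case. On every finite metric
space that is not uniform, and for every $2\le k<n$, the optimal regret of
the $k$-server problem over $T$ requests is $\Theta(\sqrt T)$.
\end{abstract}

\section{Introduction}

A paging algorithm keeps $k$ out of $n$ pages in a cache, and has to
decide what to evict without knowing the future requests. Competitive
analysis compares it, multiplicatively, to the best offline schedule. The
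optimal ratio for randomized algorithms is the harmonic number
$H_k$~\cite{Fiat,MS}. Regret minimization compares it, additively, to the
best strategy from a restricted class.

Daniely and Mansour~\cite{DM} showed that one algorithm can do well under
both criteria. Their benchmark is a fixed cache. On a miss it fetches the
requested page and then restores the evicted one, so it pays $2$. They gave
a $2H_k$-competitive algorithm whose regret on every interval
$I\subseteq[T]$ is $O(k\sqrt{|I|\log(nT)})$. They proved a similar result
for the $k$-server problem, where a fixed configuration sends its nearest
server to the request and back.

These bounds come from the experts problem, where the square root is
unavoidable, and later work concentrated on the dependence on $k$. However,
a paging algorithm sees the request before it acts, and the lower bounds
for experts do not apply to it. This leads to our question: {\em does the
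regret of paging, or of $k$-server, have to grow with time?}

There are reasons to expect that it does. The price of $2$ per miss is not
wasteful: on some sequences even the offline optimum pays it. Moreover, two
fixed caches can stay nearly tied for an arbitrarily long time, which is
the usual source of $\sqrt T$ regret.

Our main result is that the regret of paging is nevertheless bounded. Let
$D=\min(k,n-k)$. We give an efficient algorithm whose regret on every
interval is
\[
O\left(D\log(2k/D)\right)\le O(k),
\]
and we prove a matching lower bound. The algorithm does not need to know
the horizon. It is $O(\log k)$-competitive, and the ratio can be reduced to
$(1+\epsilon)H_k$ at the price of $O(D/\epsilon)$ additional regret.

We then show that this is a property of paging alone. If the metric of a
$k$-server problem is not uniform, however slightly, the optimal regret is
$\Theta(\sqrt T)$. The same happens in paging if the price of a miss is
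lowered from $2$ to any smaller positive number.

{\bf Related Work.}
The closest work is~\cite{DM}, whose model and benchmark we use.
Mukhopadhyay and Sinha~\cite{MuS} improved the regret on $[T]$ to
$\tilde O(\sqrt{kT})$, which to our knowledge is the best previous bound.
It is nearly optimal when the cache must be chosen before the request is
seen~\cite{BBS}; see also~\cite{PDVI}. Recent work on interval regret with
switching costs~\cite{JEQZ,MI}, and on combining regret with
competitiveness~\cite{ZHJL}, treats general convex losses and also has
square-root rates in the worst case.

Blum, Burch and Kalai~\cite{BBK} compared paging algorithms to an offline
strategy that may rent a page at cost $1/r$, and obtained a ratio of
$O(r+\log k)$. Bansal, Buchbinder and Naor~\cite{BBN10} obtained
$r+O(\log k)$ when the online algorithm may rent as well. These bounds lose
a multiplicative factor against a fixed cache. In this language, our main
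theorem gives the ratio $\max\{2r,O(\log k)\}$ without online renting, and
$2r$ is optimal.

Several of our ingredients are known. Our counters resemble those of Misra
and Gries~\cite{MG} and the credits of Young~\cite{Young}. Miss
probabilities that grow exponentially from about $1/k$ appear
in~\cite{BBN12}, and our clipping of counters plays the role of fixed
share~\cite{HW}. Rebalancing a distribution over caches goes back
to~\cite{BBK,BBN12}. The new part is a way to run these ingredients with no
multiplicative loss at all. Finally, our procedure for combining two
algorithms is a variation on~\cite{BB,EKMW,KP,DM}.

\section{Model and Results}

\subsection{Paging}

There are $n$ pages, and a {\em cache} is a set of $k$ of them, where
$2\le k<n$. At step $t$ the algorithm sees a request $r_t$, chooses a cache
$C_t$, and pays $d(C_{t-1},C_t)+\ell_t(C_t)$, where
\[
d(C,C')=|C\setminus C'|,\qquad \ell_t(C)=2\cdot 1[r_t\notin C].
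\]
The adversary is oblivious. We write $\cost(I)$ for the total payment in an
interval $I$. The {\em regret} in $I$ is
\[
\E[\cost(I)]-\min_C\sum_{t\in I}\ell_t(C).
\]
(In~\cite{DM} the first move of $I$ is free. Our results hold under either
convention.) Throughout,
\[
D=\min(k,n-k),\qquad \Lambda=D\log(2k/D).
\]
Thus $D$ is the largest distance between two caches, $\Lambda=\Theta(k)$
for $n\ge 2k$, and $\Lambda=\Theta(\log k)$ for $n=k+1$.

\begin{theorem}\label{thm:main}
There is a randomized paging algorithm, with per-step running time
polynomial in $n$, such that for every interval $I=[t_1,t_2]$ and all
caches $C^*_{t_1},\ldots,C^*_{t_2}$,
\[
\E[\cost(I)]\le \sum_{t=t_1}^{t_2}\ell_t(C^*_t)
+O(\log k)\sum_{t=t_1+1}^{t_2}d(C^*_{t-1},C^*_t)+O(\Lambda).
\]
In particular, it is $O(\log k)$-competitive and its regret on every
interval is $O(\Lambda)$.
\end{theorem}

The regret bound is tight, even for a single interval.

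\begin{theorem}\label{thm:lower}
For $T\ge k^2$, every paging algorithm has regret $\Omega(\Lambda)$ in
$[T]$ on some sequence.
\end{theorem}

The competitive ratio can be brought arbitrarily close to the optimum.

\begin{corollary}\label{cor:both}
For every $0<\epsilon\le1$ there is an efficient paging algorithm such that
\begin{itemize}
\item its competitive ratio is $(1+\epsilon)H_k$, and
\item its regret on every interval is $O(\Lambda+D/\epsilon)$.
\end{itemize}
\end{corollary}

For $\epsilon=1$ this keeps the ratio $2H_k$ of~\cite{DM}, and replaces the
regret $O(k\sqrt{|I|\log(nT)})$ by $O(k)$.

\begin{remark}\label{rem:demand}
The upper bounds also hold for classical demand paging, where a missing
page must be fetched. Simulate the algorithm, and on a real miss evict a
page outside $C_t$ if there is one. Take the distance between the real
cache and $C_t$ as a potential. A real miss has amortized cost $0$ if
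$r_t\in C_t$, and at most $2$ otherwise. So the simulation loses at most
$D$ on any interval.
\end{remark}

\begin{remark}
The coefficient of $\sum_t\ell_t(C_t^*)$ cannot be reduced, even offline.
Repeat the sequence $0,1,\ldots,k,1,\ldots,k$. The cache $\{1,\ldots,k\}$
pays $2$ per period. Every schedule needs a fetch inside each window
$0,1,\ldots,k$ and another inside each window $1,\ldots,k,0$.
Randomization is also necessary. On $k+1$ pages a deterministic algorithm
can be made to pay $T$, while some fixed cache pays at most $2T/(k+1)$.
\end{remark}

\subsection{$k$-server and other penalties}

In the $k$-server problem on an $n$-point metric space $(X,d)$, a state is
a configuration $C$ of $k$ servers. Moving between configurations costs
their matching distance, and $\ell_t(C)=2\min_{x\in C}d(x,r_t)$. Paging is
the case of the uniform metric. The {\em optimal regret} is the smallest
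worst-case regret in $[T]$ of any randomized algorithm. In the next two
theorems, only $T$ tends to infinity.

\begin{theorem}\label{thm:server}
Let $2\le k<n$. The optimal regret of the $k$-server problem on $(X,d)$ is
$O(1)$ if all distances between distinct points are equal, and is
$\Theta(\sqrt T)$ otherwise.
\end{theorem}

\begin{theorem}\label{thm:penalty}
Consider paging with the loss $\ell_t(C)=p\cdot 1[r_t\notin C]$, for both
the algorithm and the benchmark. The optimal regret is $O(1)$ if $p\ge2$,
and is $\Theta(\sqrt T)$ if $0<p<2$.
\end{theorem}

\section{Overview of the Proofs}

This section is an informal guide to the proof of Theorem~\ref{thm:main}.

{\bf Counters.}
Each page has a counter $c$, and we try to miss it with probability at most
$\psi(c)$, where $\psi$ decays slowly and exponentially. A request usually
raises the counter of its page. When these promises leave too little room
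in the cache, we make a {\em sweep}, which lowers all the other counters.
If $k+m$ pages take part in a sweep, it uses up one request to each of
them. Any fixed cache misses at least $m$ of these requests, so we may
spend $2m$.

{\bf A roaming slot.}
Suppose that we keep the promises using $k-1$ slots, and let the last slot
follow the requests. Then $m+1$ of the $k+m$ pages are unprotected, and the
amortized cost of a sweep is $m+1$ plus a small error. For $m\ge2$ this
is below the budget. For $m=1$ the errors accumulate. This gives a factor
close to $1$ against the benchmark, but does not give bounded regret.

{\bf A single hole.}
When only $k+1$ pages matter we use all $k$ slots. A cache is then
described by its one missing page, and we can shift probability between
pages with no rounding loss. All promises can be kept after a request to
$r$ as long as $\sum_{j\ne r}\psi(c_j)\ge1$. We set $\psi(0)=1-\gamma$, so
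we can postpone the sweep until $\sum_j\psi(c_j)<2-\gamma$. The margin
$\gamma$ absorbs the error. Sometimes one page is much rarer than the rest
and must be missed with probability greater than $1-\gamma$. We show that
exactly in this situation there is no error to absorb.

{\bf Changing modes.}
Returning from a roaming slot to a single hole may cost a whole fetch,
because that slot holds an irrelevant page. We cannot afford this. We
therefore return only when the page with the lowest counter is requested.
That request pays for almost all the fetches that are needed immediately.
The remaining irrelevant pages are removed gradually, using the margin
$\gamma$.

\section{Future Directions}

The main question left open is whether bounded regret is compatible with
the exact ratio $H_k$. Our constants are large and we have not tried to
optimize them. A simpler algorithm, with a single mode, would be valuable.
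It would also be interesting to determine how the constant in front of
$\sqrt T$ in Theorem~\ref{thm:server} vanishes as the metric approaches
the uniform one.

\section{Paging with Bounded Regret}

\subsection{Notations and conventions}

We write $x_+=\max(x,0)$. A primed quantity is the value after the current
step, and an unprimed one is the value before it. Fix
\[
\gamma=\frac1{40},\qquad \eta=\frac{\gamma}{5},\qquad N=\frac{k}{\eta^2},
\]
and define
\[
\psi(0)=1-\gamma,\qquad
\psi(c+1)=\frac{\lfloor(1-\eta)N\psi(c)\rfloor}{N}.
\]
All values of $\psi$ are multiples of $1/N$, and
\begin{equation}\label{eq:psi}
\psi(c-1)-\psi(c)\le\frac{\eta\psi(c)+1/N}{1-\eta}\le2\eta,
\qquad \sum_{l\ge c}\psi(l)\le\frac{\psi(c)}{\eta}.
\end{equation}
For $x\in[k]$ let $M_x$ be the least $c$ with $\psi(c)<x/N$, and let
$M=M_1$. Then $\psi(M)=0$, the sequence $M_x$ is non-increasing, and
$1\le M_x\le1+\eta^{-1}\ln(N/x)$.

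\subsection{The counters}

Every page $j$ has a counter $c_j\in\{-1,0,\ldots,M\}$. The page is
{\em cold} if $c_j=-1$, {\em idle} if $c_j=0$, and {\em active} if
$c_j\ge1$. Let $A$ be the set of active pages, and $B$ the set of pages
that are not cold. Let $\Top$ be the $k$ pages with the largest counters,
with ties broken by a fixed order. Put
\[
w_j=\begin{cases}\psi(c_j)&j\in A\\ 1&j\notin A,\end{cases}
\qquad V=k-\sum_j(1-w_j),\qquad b=\min(k,|B|-k).
\]
One should think of $1-w_j$ as the space promised to $j$, and of $V$ as the
vacant space. For a set $Y$ we write $w(Y)=\sum_{j\in Y}w_j$ and, if
$Y\subseteq B$, $\psi(Y)=\sum_{j\in Y}\psi(c_j)$.

Initially the pages of $C_0$ have counter $M$, one other page is idle, and
the rest are cold. A request to $r$ causes one of three operations.
\begin{itemize}
\item {\bf Admission:} set $c_r=0$.
\item {\bf Raise:} set $c_r=\min(c_r+1,M)$.
\item {\bf Sweep:} set $c_r=(c_r)_+$, and subtract $1$ from $c_j$ for every
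$j\in B\setminus\{r\}$. Then {\em clip}: lower every counter that exceeds
$M_b$ to $M_b$, where $b$ is the value before the step.
\end{itemize}

\begin{algorithm}[H]
\caption{Updating the counters on a request to $r$}\label{alg:counters}
\begin{algorithmic}[1]
\STATE Let $G=A\cup\{r\}$ and $m=|G|-k$
\IF{$r$ is cold and $V\ge1/2$}
\STATE Admit \hfill(a {\em roaming step})
\ELSIF{$|B|=k+1$ and $m\le1$}
\STATE Sweep if $r$ is cold, or if $G=B$ and $\psi(B)<2-\gamma$; otherwise
raise \hfill(a {\em hole step})
\ELSE
\STATE Sweep if $V<1$ and $r\notin\Top$; otherwise raise
\hfill(a {\em roaming step})
\ENDIF
\end{algorithmic}
\end{algorithm}

The {\em value} $\nu$ of a step is $1$ for an admission, $0$ for a raise,
and $m$ for a sweep. We will use two immediate facts:
\begin{equation}\label{eq:basic}
w(G)=m+V,\qquad\text{and}\qquad
V<1\ \text{ implies }\ |A|\ge k\ \text{ and }\ \Top\subseteq A.
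\end{equation}
Define
\[
\Phi=-\sum_{j\in A}\ \sum_{l=0}^{c_j-1}\psi(l).
\]
An admission changes neither $\Phi$ nor $V$. A raise decreases $\Phi$ by
$\psi(c_r)$ and does not increase $V$.

\begin{lemma}\label{lem:counters}
A cold page is never raised, and always $|A|\le40k$ and $|B|>k$. In every
sweep $V<1$, $m\ge1$ and $B'=G$. Moreover, for a sweep let
\[
S=w(G\setminus\{r\}),\qquad \theta=4\eta m+\eta b,\qquad
\rho=\theta+2\gamma m.
\]
Then
\begin{enumerate}
\item $\sum_{j\in G\setminus\{r\}}\psi(c_j-1)\le S+3\eta m$,
\item $\Phi'-\Phi\le S+\theta$ and $V'-V\le\rho$,
\item $\psi(c'_j)\le\psi(c_j)+2\eta$ for every $j\in G\cap B$.
\end{enumerate}
\end{lemma}

\begin{proof}
A cold page that is not admitted has $V<1/2$. By~\eqref{eq:basic} it lies
outside $\Top$, so it causes a sweep with $m\ge1$. Likewise $m\ge1$ in
every roaming sweep. In the remaining sweeps $G=B$ and $m=1$, and
$1+V=w(G)\le\psi(B)+\gamma<2$. Since $M_b\ge1$, a sweep gives $B'=G$.
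Hence $|B|>k$ at all times. The set $A$ grows only when an idle page is
raised. Then either $|B|=k+1$, or $V\ge1$ and so $\gamma|A|\le k-1$. This
gives $|A|\le40k$.

In a sweep $S<m+1$ and $|G|/N\le\eta^2(m+1)$, so part 1 follows by
summing~\eqref{eq:psi}. Before clipping, $\Phi$ grows by exactly the sum in
part 1. Clipping adds to each of $\Phi$ and $V$ at most
\[
|G|\frac{\psi(M_b)}{\eta}\le(k+m)\frac{\eta b}{k}\le\eta(b+m).
\]
An active page that becomes idle adds a further $\gamma$ to $V$. There are
at most $S/\psi(1)<(m+1)/0.96$ such pages, and therefore at most $2m$. This
proves part 2. Part 3 follows from~\eqref{eq:psi} and $\psi(M_b)\le\eta^2$.
\end{proof}

We next show that the values of the steps bound the cost of the benchmark
from below.

\begin{lemma}\label{lem:dual}
For every interval $I=[t_1,t_2]$ and all caches
$C^*_{t_1},\ldots,C^*_{t_2}$,
\[
\sum_{t\in I}\nu_t\le\sum_{t\in I}1[r_t\notin C^*_t]
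+(M+1)\sum_{t=t_1+1}^{t_2}d(C^*_{t-1},C^*_t)+O(\Lambda).
\]
\end{lemma}

\begin{proof}
Set $\mu=M$ at the start of $I$, and at every sweep replace $\mu$ by
$\min((\mu-1)_+,M_b)$. Call a sweep {\em early} if $\mu\ge1$ before it.
With $C^*$ the current benchmark cache, let
\[
\Xi=\sum_{j\notin C^*}(c_j-\mu)_++|C^*\setminus B|\ \ge0.
\]
At the start $\Xi\le D$. Replacing one page of $C^*$ increases $\Xi$ by at
most $M+1$. We claim that, with $C^*$ fixed, every step other than an early
sweep satisfies
\begin{equation}\label{eq:dual}
\nu+\Xi'-\Xi\le1[r\notin C^*].
\end{equation}
For a raise this is clear. An admission decreases $\Xi$ by $1[r\in C^*]$.
In a sweep with $\mu=0$, the sum in $\Xi$ drops by at least
$|G\setminus C^*|-1[r\notin C^*]$, and the second term becomes
$|C^*\setminus G|=|G\setminus C^*|-m$. This proves the claim.

In an early sweep, $\mu$ and the counters of $B\setminus\{r\}$ undergo the
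same non-decreasing $1$-Lipschitz map. So only the summand of $r$ can grow,
and by at most $1$. The second term grows by at most
$\min(k,|B\setminus G|)\le b$. Also $m\le\min(40k,|B|-k+1)\le40b$. Hence
\eqref{eq:dual} holds with an error of at most $41b$.

After the first early sweep with $b\ge x$ we have $\mu\le M_x$, so at most
$M_x$ further sweeps are early. Since $b\le D$, the sum of $b$ over the
early sweeps is at most
\[
\sum_{x=1}^D(1+M_x)\le2D+\frac1\eta\ln\frac{N^D}{D!}=O(\Lambda).\qedhere
\]
\end{proof}

\subsection{From counters to caches}

The algorithm deterministically maintains $N$ caches $C^1,\ldots,C^N$,
called {\em copies}, all initially equal to $C_0$. It draws $i\in[N]$
uniformly, once, and follows copy $i$. In this section $\E$ and $\Pr$ refer
to this draw, and costs are expected costs. So a fetch in one copy costs
$1/N$.

Between steps we are in {\em hole mode} if $|B|=k+1$, and in {\em roaming
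mode} otherwise. In each mode we will define a {\em debt} $\Delta\ge0$.
The potential is $\Psi=\Phi+\Delta+\Gamma$, where
\[
\Gamma=\begin{cases}
2(V-1-2\gamma)_+&\text{in hole mode}\\
2(V-1+\gamma)_++4\eta b+8\gamma&\text{in roaming mode.}
\end{cases}
\]
The {\em amortized cost} of a step is its cost plus $\Psi'-\Psi$. We will
show that it is at most $2\nu$.

\subsubsection{Hole mode}

A cached page outside $B$ is {\em junk}. Let $J$ be the fraction of copies
that hold junk. We maintain the following invariant.
\begin{equation}\label{eq:H}
\text{Each copy holds at most one junk page, and }\
J\le1-\gamma-\psi(c_j)\ \text{ for all } j\in B.
\end{equation}
In particular $J=0$ when there is an idle page. The invariant holds
initially. Let $h_j=\Pr(j\notin C^i)$. Since $|B|=k+1$, we have
$\sum_{j\in B}h_j=1+J$.

The {\em allowance} of $j\in B$ is $\kappa_j=\psi(c_j)$, with one
exception. If there is exactly one idle page $a$, then
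\[
\kappa_a=\max(1-\gamma,\,1-R),\qquad\text{where}\quad
R=\min_{v\in A}\psi(A\setminus\{v\}).
\]
The debt in hole mode is $\Delta=\sum_{j\in B}(h_j-\kappa_j)_+$.

A hole step begins and ends in hole mode. We first update the counters.
Then the copies that lack $r$ fetch it, one at a time. A copy evicts a page
outside $B'$ if it has one. Otherwise it equals $B'\setminus\{r\}$. It then
evicts a page $j$ whose current $h_j$ is less than $\kappa'_j$, or an
arbitrary page if there is no such $j$. Finally we {\em clean}: while
\eqref{eq:H} fails, some copy replaces its junk by a page of $B'$. Cleaning
does not increase the debt.

\begin{lemma}\label{lem:hole}
The amortized cost of a hole step is at most $2\nu$.
\end{lemma}

\begin{proof}
If $r$ is cold then $|A|=k$, there is one idle page, and $J=0$. So in this
case too, each copy holds at most one page outside $B'$. For cold $r$ we
put $\kappa_r=1$.

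In all cases $\kappa'_j\ge\kappa_j$ for $j\in B'\setminus\{r\}$. Indeed,
these counters do not grow, and raising an active page does not increase
$R$. Let $J_1$ be the fraction of copies with junk just before cleaning.
We claim that up to that moment, the cost plus the change in $\Delta$ is at
most
\begin{equation}\label{eq:serve}
\kappa_r+\Big(1+J_1-\sum_{j\in B'\setminus\{r\}}\kappa'_j\Big)_+ .
\end{equation}
The cost is $h_r\le\kappa_r+(h_r-\kappa_r)_+$, and the debt on $r$
disappears. If no arbitrary eviction occurs, no other debt grows, because
all quantities are multiples of $1/N$. If one does occur, then at the end
$h_j\ge\kappa'_j$ for all $j\in B'\setminus\{r\}$. The entire new debt then
equals the second term of~\eqref{eq:serve}. This proves the claim.

Call the request {\em exceptional} if $r\in B$ and $\kappa_r>\psi(c_r)$.
In this case $r$ is the only idle page, $\kappa_r=1-R$, and $R<\gamma$. So
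$G=B$ and $\psi(B)\le2(1-\gamma)+R<2-\gamma$, and the step is a sweep.

{\em Raises.} Here $\kappa_r=\psi(c_r)=\Phi-\Phi'$. Also, $\Gamma$ does not
grow and no cleaning is needed. It remains to show that the second term
of~\eqref{eq:serve} vanishes. If $G=B$, then by~\eqref{eq:H},
\[
\psi(B\setminus\{r\})\ge2-\gamma-\psi(c_r)\ge1+J\ge1+J_1.
\]
If $G\ne B$, an idle page remains after the step and $J_1=0$. If at least
two remain, their allowances sum to at least $2(1-\gamma)\ge1$. If exactly
one remains, its allowance is at least $1-R'$, while the allowances of
$A'\setminus\{r\}$ sum to at least $R'$.

{\em Sweeps.} Here $m=b=1$, so nothing is clipped. Let $S_1$ be the sum in
part 1 of Lemma~\ref{lem:counters}. Then
$\Phi'-\Phi=S_1\le S+3\eta$, and the allowances in~\eqref{eq:serve} sum to
at least $S_1$. Apart from cleaning and $\Gamma$, the amortized cost is
therefore at most
\[
\kappa_r+\max(S_1,\,1+J_1).
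\]
There are three cases.
\begin{itemize}
\item The page $r$ is cold. Every copy fetches it, so $J_1=0$. Also
$S=V<1/2$. The total is $2$.
\item The request is exceptional. Then $J_1=0$ and
$S_1\le1-\gamma+R+3\eta\le1+R$. The total is at most $(1-R)+(1+R)=2$.
\item Otherwise $\kappa_r=\psi(c_r)$. We have
$\kappa_r+S_1\le2-\gamma+3\eta$ by the rule for sweeping, and
$\kappa_r+1+J_1\le2-\gamma$ by~\eqref{eq:H}. Cleaning costs at most
$2\eta$, by part 3 of Lemma~\ref{lem:counters}. The total is at most
$2-\gamma+5\eta=2$.
\end{itemize}
In all three cases $\sum_{j\in B'}\psi(c'_j)\le2$. So at most two pages are
idle after the step, and $V'=w'(B')-1\le1+2\gamma$. Hence $\Gamma'=0$.
\end{proof}

\subsubsection{Roaming mode}

In roaming mode each copy $i$ has a set $Z_i\subseteq A$ of {\em reserved}
pages. These need not all be cached. We maintain two properties:
\begin{itemize}
\item every page $j$ is reserved in exactly $(1-w_j)N$ copies, and
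\item the sets are {\em balanced}: either all have size at most $k-1$, or
all have size at least $k-1$.
\end{itemize}
Since $\E|Z_i|=k-V$, it follows that
\begin{equation}\label{eq:full}
\E\,(|Z_i|-k+1)_+=(1-V)_+.
\end{equation}
Reservations are inserted and deleted one at a time. If this destroys
balance, we restore it by a single {\em transfer}, which moves a page from
a set of size at least $k$ to a set of size at most $k-2$ that lacks it. An
insertion can cause a transfer only if $\E|Z_i|\le k-1$ after it.

Each copy also has a set $F_i\subseteq Z_i\setminus C^i$, of missing pages
that will be paid for at the next sweep. The debt in roaming mode is
$\Delta=\E|Z_i\setminus(C^i\cup F_i)|$. A transfer increases it by at most
$1/N$.

If a roaming step begins in hole mode, we first change the mode using the
next lemma. By Algorithm~\ref{alg:counters}, such a step is an admission or
a sweep with $m=2$.

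\begin{lemma}\label{lem:convert}
In hole mode one can construct reserved sets as above, with
$F_i=\emptyset$ and without changing any copy, so that passing to roaming
mode increases $\Psi$ by at most $15\gamma$.
\end{lemma}

\begin{proof}
Since $b=1$, the term $\Gamma$ grows by at most
$6\gamma+4\eta+8\gamma\le15\gamma$. We show that the debt need not grow.

We construct the complements $L_i=B\setminus Z_i$. Each $j\in B$ has to lie
in exactly $w_jN$ of them, which we call its quota. First put $j$ in $L_i$
for $\min(h_j,w_j)N$ copies $i$ that lack $j$. By~\eqref{eq:H}, now
$|L_i|\le2$ for all $i$.

Repeat the following while some page $j$ is below its quota and some set
has size at most $1$. If a set of size at most $1$ lacks $j$, add $j$ to
it. Otherwise fix $i$ with $L_i=\{j\}$. Fewer than $w_jN$ sets contain $j$,
and by~\eqref{eq:H} at most $(1-w_j)N$ copies hold junk. So some copy $i'$
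has no junk and $j\notin L_{i'}$. Then $|L_{i'}|=2$, while $C^{i'}$ lacks
only one page of $B$. Choose $l\in L_{i'}\cap C^{i'}$, move $l$ from
$L_{i'}$ to $L_i$, and add $j$ to $L_{i'}$.

When this process stops, either all quotas are met and all $|L_i|\le2$, or
all $|L_i|=2$. In the second case fill the remaining quotas arbitrarily. In
both cases the sets $Z_i$ are balanced. We never removed from $L_i$ a page
that $C^i$ lacks. Therefore
$\Pr(j\in Z_i\setminus C^i)\le(h_j-w_j)_+\le(h_j-\kappa_j)_+$.
\end{proof}

In a roaming step, every copy that lacks $r$ and holds an unreserved page
replaces that page by $r$. A copy that lacks $r$ and has $C^i\subseteq Z_i$
is {\em stuck}. The rest of the step depends on the operation.
\begin{itemize}
\item {\bf Admission.} A stuck copy stays as it is and pays $2$.
\item {\bf Raise.} A stuck copy replaces a page outside $\Top$ by $r$, and
adds that page to $F_i$. Then we insert the new reservations of $r$.
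\item {\bf Sweep.} A stuck copy replaces an arbitrary page by $r$, and all
sets $F_i$ are emptied. If $m\ge2$, we delete the reservations that are no
longer required. If $m=1$, we return to hole mode as follows. While a copy
holds a page outside $G$ and lacks a page of $Z_i$, it replaces the former
by the latter. Then we discard the sets $Z_i$ and clean.
\end{itemize}

Let us check that this is well defined. By~\eqref{eq:full}, a copy can be
stuck only when $V<1$. Once $V<1$, the following hold until the next sweep:
$V$ stays below $1$, only pages of $\Top$ are raised, $\Top$ does not
change, and there are no transfers. So a copy that is stuck in a raise does
hold a page outside $\Top$. That page then stays in $Z_i\setminus C^i$, and
is not requested, until the next sweep. Moreover, a stuck copy has
$|Z_i|\ge k+|F_i|$ before its eviction. Hence at every request,
\begin{equation}\label{eq:forced}
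|F_i|+1[\text{copy $i$ is stuck}]\le(|Z_i|-k+1)_+ .
\end{equation}

\begin{lemma}\label{lem:roam}
The amortized cost of a roaming step, including changes of mode, is at most
$2\nu$. If the step ends in hole mode, then~\eqref{eq:H} holds.
\end{lemma}

\begin{proof}
{\em Admissions.} By~\eqref{eq:full} at most half of the copies are stuck,
so the cost is at most $3/2$. The potential grows by at most $4\eta$,
through $b$. With Lemma~\ref{lem:convert}, the total is at most
$3/2+4\eta+15\gamma<2$.

{\em Raises.} The copies with $r\notin Z_i$ pay at most $w_r$ together. A
fetch in any other copy is offset by a decrease in the debt. Evictions do
not change the debt. Neither do insertions, since all copies now hold $r$.
Let
\[
\delta=(V-1+\gamma)_+-(V'-1+\gamma)_+ .
\]
Transfers add at most $(V-1)_+-(V'-1)_+\le\delta$ to the debt, and $\Gamma$
drops by $2\delta$. So the amortized cost is at most
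$w_r-\psi(c_r)-\delta$. If $r$ is active, this is at most $0$. If $r$ is
idle, then $V\ge1$ and $V'\le V-\gamma$, so
$\delta\ge\gamma=w_r-\psi(c_r)$.

{\em Sweeps.} As above, fetching $r$ costs at most $w_r$ beyond the debt
that it removes. Emptying the sets $F_i$ and evicting from stuck copies
add at most $1-V$ to the debt, by~\eqref{eq:full} and~\eqref{eq:forced}.
Together with the change in $\Phi$, and by~\eqref{eq:basic}, this amounts
to at most
\begin{equation}\label{eq:sweep}
w_r+(1-V)+S+\theta=m+1+\theta.
\end{equation}

Suppose that $m\ge2$. At most $\rho N$ reservations are deleted, so
transfers add at most $\rho$. Since $b'\le m$, the term $\Gamma$ grows by
at most $2\rho+4\eta m-4\eta b$. The total is at most
\[
m+1+\theta+3\rho+4\eta m-4\eta b=m+1+10\gamma m\le2m-\frac12 .
\]
This leaves room for the $15\gamma$ of Lemma~\ref{lem:convert}.

Suppose that $m=1$. Each replacement made before cleaning is offset by a
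decrease in the debt. After these replacements, a copy with a page outside
$G$ contains $Z_i\cup\{r\}\subseteq G$. Since $V<1$, we have
$|Z_i|\ge k-1$. So such a copy has $r\in Z_i$ and exactly one junk page.
The fraction of copies with junk is thus at most $1-w_r$.

Now $\Top=G\setminus\{r\}$, so $w_j\le w_r$ for all $j\in G$. By
Lemma~\ref{lem:counters}, $\psi(c'_j)\le w_r+2\eta$ for all $j\in G$. Hence
cleaning establishes~\eqref{eq:H} at a cost of at most $\gamma+2\eta$.

For $j\in G\setminus\{r\}$ we have
$h_j\le w_j+\Pr(j\in Z_i\setminus C^i)$ and $\kappa'_j\ge w_j$. Also
$h_r=0$. So changing the mode does not increase the debt. Finally,
$\Gamma'\le2\rho$ and $\Gamma\ge4\eta b+8\gamma$. Adding these terms
to~\eqref{eq:sweep} gives at most
\[
2+\theta+(\gamma+2\eta)+2\rho-4\eta b-8\gamma\le2+14\eta-3\gamma<2.\qedhere
\]
\end{proof}

\subsubsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
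We first show that $\Psi$ stays in a range of length $O(D)$. We have
$|A|-k\le\min(n-k,40k)$, so $m=O(D)$. Also $b\le D$. The quantity $V$
starts at $0$ and grows only in sweeps, to at most $1+\rho$. So
$V\le O(D)$. Since $\psi(A)=V+|A|-k\ge0$, both $\psi(A)$ and
$\big||A|-k\big|$ are $O(D)$. With $s=\sum_{l\ge0}\psi(l)\le1/\eta$, we get
from~\eqref{eq:psi}
\[
|\Phi+ks|\le\big||A|-k\big|\,s+\psi(A)/\eta=O(D).
\]
Next, $0\le\Gamma\le O(D)$. The debt is at most $2$ in hole mode, and at
most $\min(|A|,n-k)=O(D)$ in roaming mode.

Lemmas~\ref{lem:hole} and~\ref{lem:roam} now give
$\E[\cost(I)]\le2\sum_{t\in I}\nu_t+O(D)$. The bound follows from
Lemma~\ref{lem:dual}, as $M=O(\log k)$. Each step performs polynomially
many operations on $N=O(k)$ copies and their reserved sets.
\end{proof}

\subsection{Combining with a competitive algorithm}

The procedure of~\cite{DM} adds a square-root term to the regret, so we
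cannot use it here. Instead we give up a factor of $1+\epsilon$ against the
competitive algorithm, and use it to pay for all the switches.

\begin{lemma}\label{lem:combine}
Let $\ca$ and $\cb$ be paging algorithms and let $0<\epsilon\le1$. They can
be combined into an algorithm that satisfies, for every interval $I$ and
every $T$,
\[
\E[\cost(I)]\le\E[\cost_\ca(I)]+\frac{6D}{\epsilon},\qquad
\E[\cost([T])]\le(1+\epsilon)\E[\cost_\cb([T])]+2D.
\]
\end{lemma}

\begin{proof}
Condition on the random choices of $\ca$ and $\cb$, and let
$\alpha_t,\beta_t$ be their costs at step $t$. These are known once $r_t$
is seen. Let $\lambda=\epsilon/(4D)$, $g(x)=\min(1,e^{\lambda x})$ and
$x_0=0$. Define
\[
u_t=\alpha_t-(1+\epsilon)\beta_t,\qquad x_t=\min(0,x_{t-1}+u_t),\qquad
g_t=\int_0^1g(x_{t-1}+su_t)\,ds.
\]
Draw $U\in[0,1]$ uniformly, once. At step $t$ follow $\cb$ if $U\le g_t$,
and $\ca$ otherwise. Each switch adds at most $D$ to the cost.

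The number $g_t$ lies between $g(x_{t-1})$ and $g(x_t)$. So the expected
number of switches in $I$ is at most
\[
1+\sum_{t\in I}|g(x_t)-g(x_{t-1})|
\le2+2\sum_{t\in I}\big(g(x_{t-1})-g(x_t)\big)_+ .
\]
Each term of the last sum equals
$\lambda g_t(-u_t)_+\le2\lambda g_t\beta_t$. Therefore
\[
\E[\cost(I)]-2D\le\sum_{t\in I}(\alpha_t-g_tu_t)
=\sum_{t\in I}\big((1+\epsilon)\beta_t+(1-g_t)u_t\big).
\]
We have $g_tu_t\ge\int_{x_{t-1}}^{x_t}g$, so
$\sum_{t\in I}g_tu_t\ge-\int_{-\infty}^0g=-4D/\epsilon$. This proves the
first bound. Since $g=1$ on $[0,\infty)$, we also have
$(1-g_t)u_t=\int_{x_{t-1}}^{x_t}(1-g)$. The sum of these terms over $[T]$
is $\int_0^{x_T}(1-g)\le0$, which proves the second bound.
\end{proof}

Corollary~\ref{cor:both} follows by taking $\ca$ from
Theorem~\ref{thm:main}, and $\cb$ to be an efficient $H_k$-competitive
algorithm~\cite{ACN}. The guarantee of $\cb$ applies in our model, because
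an offline payment of $2$ can be replaced by two fetches.

\subsection{A lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We adapt the coupon collector argument of~\cite{Fiat}. Fix $k+D$ pages, and
draw $p_1,\ldots,p_k$ from them uniformly without replacement. In stage
$i\le k$, request $p_1,\ldots,p_i$. After stage $k$, repeat $p_k$. The
cache $\{p_1,\ldots,p_k\}$ pays nothing.

If the algorithm starts stage $i\ge2$ without one of $p_1,\ldots,p_{i-1}$,
it pays at least $1$ in this stage. Otherwise it holds at most $k-i+1$ of
the other $k+D-i+1$ pages, and so it lacks $p_i$ with probability at least
$D/(k+D-i+1)$. Its expected cost is therefore at least
\[
\sum_{j=D+1}^{D+k-1}\frac Dj\ge D\ln\frac{D+k}{D+1}
\ge D\ln\Big(1+\frac{k}{4D}\Big)=\Omega(\Lambda).\qedhere
\]
\end{proof}

\section{$k$-Server and Other Penalties}

We prove Theorems~\ref{thm:server} and~\ref{thm:penalty} together. The
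$O(1)$ bounds follow from Theorem~\ref{thm:main}. For $p>2$ we use the
version of Remark~\ref{rem:demand}, which never pays the penalty. The
$O(\sqrt T)$ bounds are known. With $K$ experts, losses in $[0,1]$ and
switching cost $c\ge1$, multiplicative weights has regret at most
$\sqrt{8cT\log K}$~\cite{DM}, and after rescaling we can take the
configurations as experts. It remains to prove the $\Omega(\sqrt T)$
bounds.

{\bf Reducing to one hole.}
All requests will lie in a set $Y$ of $k+1$ points. At an additive cost
independent of $T$, we may assume that the algorithm starts on $k$ distinct
points of $Y$ and is {\em lazy}. For $k$-server, this means that it acts
only on an uncovered request, by moving one server there (replace each
round trip by two moves and apply the standard reduction~\cite{BE}). For
paging with penalty $p$, it means that it acts only on a miss, either by
fetching the page or by paying $p$. To obtain this, fetch exactly when the
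simulated cache holds the page, and evict a page outside that cache.

The state of a lazy algorithm is its {\em hole}, the uncovered point of
$Y$. The hole moves only when it is requested, and every such request costs
at least some constant $\delta_0>0$.

We now choose $Y$, two points $u,v\in Y$, and numbers $0<\delta_u<L$ and
$0<\delta_v\le L$.
\begin{itemize}
\item If the metric is not uniform, there are distinct points $u,v,z$ with
$d(u,z)<d(u,v)$. Let $Y$ contain them. Put $L=d(u,v)$ and
$\delta_x=d(x,Y\setminus\{x\})$ for $x\in\{u,v\}$.
\item For paging with $p<2$, choose any $Y,u,v$. Put $L=1$ and
$\delta_u=\delta_v=p/2$.
\end{itemize}
In both cases the following hold for $x\in\{u,v\}$. The fixed configuration
$Y\setminus\{x\}$ pays $2\delta_x$ per request to $x$. If the hole is
requested at $x$ and is later at $x$, the algorithm has paid at least
$2\delta_x$ meanwhile. Moving the hole between $u$ and $v$ costs at least
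$L$.

{\bf The requests.}
Let $H=Y\setminus\{u,v\}$, which is nonempty since $k\ge2$. For
$x\in\{u,v\}$, a {\em block of type $x$} is a request to $x$ followed by
$\lceil3L/\delta_0\rceil$ passes over $H$. If the hole is in $H$ at the end
of a block, then it was in $H$ at the start of every pass, so the block
cost at least $3L$.

The types $\sigma_1,\sigma_2,\ldots$ form a stationary Markov chain on
$\{u,v\}$ that leaves $x$ with probability $\delta_x/L$. We use
$s=\Theta(T)$ blocks, and fill the remaining steps with requests in $H$.
Let $n_x$ be the number of blocks of type $x$.

\begin{lemma}\label{lem:chain}
The expected cost of every lazy algorithm is at least
$\E[\delta_un_u+\delta_vn_v]-2L$.
\end{lemma}

\begin{proof}
For a type $x$, let $\bar x$ be the other type. For a hole $y$, let
$W(x,y)$ be $L$ if $y=x$, $0$ if $y=\bar x$, and $-L$ if $y\in H$. Consider
a block of type $x$ that takes the hole from $y$ to $y'$. Given the history
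up to its end, the expectation of $W(\cdot,y')$ over the next type is
\[
\bar W=\begin{cases}L-\delta_x&y'=x\\ \delta_x&y'=\bar x\\
-L&y'\in H.\end{cases}
\]
We claim that the cost of the block plus $\bar W-W(x,y)$ is at least
$\delta_x$.
\begin{itemize}
\item If $y'\in H$, it is at least $3L-L-L$.
\item If $y\in H$ and $y'\notin H$, it is at least $L$.
\item If $y=\bar x$, the hole does not move and it equals $\delta_x$.
\item If $y=y'=x$, it is at least $2\delta_x+(L-\delta_x)-L$.
\item If $y=x$ and $y'=\bar x$, it is at least $L+\delta_x-L$.
\end{itemize}
The lemma follows by summing over the blocks and taking expectations.
\end{proof}

The better of the configurations $Y\setminus\{u\}$ and $Y\setminus\{v\}$
pays
\[
2\min(\delta_un_u,\delta_vn_v)
=\delta_un_u+\delta_vn_v-|\delta_un_u-\delta_vn_v|.
\]
So the expected regret is at least $\E|\delta_un_u-\delta_vn_v|-O(1)$. Let
$e_j=1$ if $\sigma_j=u$, and $e_j=-1$ otherwise. Consider
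\[
\xi=\sum_{j=1}^se_j\Big(1[\sigma_{j+1}\ne\sigma_j]
-\frac{\delta_{\sigma_j}}{L}\Big).
\]
The transitions of the chain alternate in direction, so $L\xi$ differs from
$\delta_vn_v-\delta_un_u$ by at most $L$. Moreover, $\xi$ is a sum of
martingale differences bounded by $1$. Hence $\E\xi^4=O(s^2)$ by Azuma's
inequality, and
\[
\E\xi^2\ge\frac{\delta_u}{L}\Big(1-\frac{\delta_u}{L}\Big)\E n_u=\Omega(s).
\]
H\"older's inequality gives
$\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}=\Omega(\sqrt T)$. This completes
the proof of both theorems. \hfill$\Box$

For paging with penalty $2$ we have $\delta_u=\delta_v=L$. The chain then
alternates deterministically, and the fluctuation that causes the regret
disappears.

\end{document}
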